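\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}

\begin{document}

\centerline{\bf On a sum of martingale differences whose squares add up to one.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} Let $d_1,\dots,d_n$ be real martingale differences with
$d_1^2+\dots+d_n^2=1$ almost surely. If they are independent, then
$\Pr(|d_1+\dots+d_n|\leq 1)\geq \frac12$ by the theorem of N.~Keller and O.~Klein.
We prove that without independence
$$
\inf \Pr(|d_1+\dots+d_n|\leq 1)=\frac{2}{en}+O(n^{-4/3}),
$$
and we find the exact asymptotics at the level $\sqrt{1+z/n}$ for every fixed $z\geq0$.
A bound independent of $n$ does hold for random signs with predictable coefficients
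(the probability exceeds $0.16$) and for differences with $|d_1|\geq\dots\geq|d_n|$
(it exceeds $0.09$).
}

\bigskip
{\bf Introduction.}
Let $d_1,\dots,d_n$ be real random variables adapted to a filtration
$\F_0\subset\dots\subset\F_n$ and such that, almost surely,
\begin{equation}
\label{class}
E(d_k\mid\F_{k-1})=0\quad(1\leq k\leq n),\qquad d_1^2+\dots+d_n^2=1.
\end{equation}
Put $s_0=0$ and $s_k=d_1+\dots+d_k$. We ask how small $\Pr(|s_n|\leq1)$ can be.

Independent variables satisfy (\ref{class}) only if $d_k=\varepsilon_kx_k$, where the
$\varepsilon_k$ are fair signs and $x$ is a fixed unit vector. For them the question is
Tomaszewski's problem. R.~Holzman and D.J.~Kleitman \cite{HK} obtained the bound $\frac38$.
A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR} obtained $\frac13$ by a stopping time
argument, which they attribute to P.~van der Wal. I.~Shnurnikov \cite{Sh} refined this
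argument to get $0.36$, and R.~Boppana and R.~Holzman \cite{BH} to get $\frac{13}{32}$.
The sharp bound $\frac12$ is due to N.~Keller and O.~Klein \cite{KK}.

The argument of \cite{BNR,Sh} stops the partial sums just before they can leave $[-1,1]$ and
applies the Chebyshev inequality to the remainder. Both operations make sense under
(\ref{class}). But the argument also uses the symmetry of the summands and their decreasing
order, and a martingale need not have either property. We show that each of the two
properties alone gives a bound independent of $n$ (Theorem 2), while in the whole class
(\ref{class}) the best bound is asymptotic to $\frac2{en}$ (Theorem 1). Theorem 1 also shows
that in this class the Chebyshev bound $\Pr(s_n^2\leq1+\frac zn)\geq\frac z{n+z}$, with $z$
fixed, is asymptotically sharp exactly when $z\geq1$.

Other extremal problems for the class (\ref{class}) have been studied. The inequality of
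D.C.~Cox \cite{Cox} gives $E|s_n|\geq e^{-1/2}$. The closest work is that of D.~Stolyarov,
V.~Vasyunin, P.~Zatitskiy and I.~Zlotnikov \cite[Theorem 1.13]{SVZZ}, who found the sharp
one-sided tail bounds for an unrestricted number of steps. In particular, the best lower
bound for $\Pr(s_n<0)$ is
$$
\kappa=\frac{e^{-\pi/4}}{2\sqrt2}=0.161\ldots
$$
We use their Bellman function below. To our knowledge, neither the two-sided problem nor its
dependence on $n$ has been considered.

For $z\geq0$ let $p_n(z)$ be the infimum of $\Pr(s_n^2\leq1+\frac zn)$ over all sequences
satisfying (\ref{class}), on all filtered probability spaces.

\begin{theor}
For every fixed $z\geq0$
\begin{equation}
\label{limit}
\lim_{n\to\infty}np_n(z)=
\begin{cases}
\left(1+\sqrt{1-z}\right)e^{-\sqrt{1-z}},& 0\leq z\leq1,\\
z,& z\geq1.
\end{cases}
\end{equation}
Moreover, for all $n,m\geq1$ and $0<\eta<1$
\begin{equation}
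\label{explicit}
p_n(0)\geq\frac{2(1-\eta)^3}{e\,(n+13\eta^{-2})},\qquad
p_{2m+1}(0)\leq p_{2m}(0)\leq\frac1m\left(1+\frac1m\right)^{1-m}.
\end{equation}
In particular, $p_n(0)=\frac2{en}+O(n^{-4/3})$.
\end{theor}

The proof needs some notation and two lemmas. To treat all levels at once, we keep the
interval $[-1,1]$ and allow $d_1^2+\dots+d_n^2$ to be any constant $\sigma^2\in(0,1]$. Put
$$
r_k=\sqrt{d_{k+1}^2+\dots+d_n^2},\qquad v_k=1-r_k^2,\qquad P_k=\Pr(|s_n|\leq1\mid\F_k).
$$
Since $v_k=1-\sigma^2+d_1^2+\dots+d_k^2$, both $v_k$ and $r_k$ are $\F_k$-measurable. Given
$\F_k$, the sum $s_n$ has mean $s_k$ and variance $r_k^2$. For $0<c\leq1$ the function
$t\mapsto1-(1-t-c)^2/c^2$ does not exceed the indicator of $[-1,1]$. Hence for every
$\F_k$-measurable $c\in(0,1]$
\begin{equation}
\label{cheb}
P_k\geq1-\frac{(1-s_k-c)^2+r_k^2}{c^2},\qquad\text{in particular}\quad
P_k\geq N_k:=v_k-s_k^2.
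\end{equation}
Both $P_k$ and $N_k$ are martingales. All relations between random variables are meant almost
surely.

The function from \cite{SVZZ} can be written as
$$
w(\sin\alpha-\cos\alpha)=\tfrac12e^{\alpha-\pi/2}\sin\alpha,\qquad 0\leq\alpha\leq\tfrac\pi2 .
$$
This defines $w$ on $[-1,1]$. We put $w(u)=0$ for $u\leq-1$ and $w(u)=\frac{u^2}{1+u^2}$ for
$u\geq1$. We also agree that $w(\xi/0)$ is $1$ for $\xi\geq0$ and $0$ for $\xi<0$. The function
$w$ is continuous and nondecreasing on $\mathbb R$. On $(-1,1)$ its derivative is
$\frac12e^{\alpha-\pi/2}$, so $w$ is convex on $(-\infty,1]$. The tangents at $0$ and $1$ give
\begin{equation}
\label{tangents}
w(u)\geq\kappa(1+\sqrt2\,u),\qquad w(u)\geq\frac u2\qquad\text{for }u\leq1.
\end{equation}

The first lemma is a form of the Bellman inequality behind the one-sided bound of
\cite{SVZZ}. We include a short proof of the form we need.

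\begin{lemma}
If $u=\sin\alpha-\cos\alpha$, $0\leq\alpha\leq\frac\pi2$ and $|a|\leq1$, then
$$
w\left(\frac{u-a}{\sqrt{1-a^2}}\right)\geq\tfrac12e^{\alpha-\pi/2}(\sin\alpha-a).
$$
\end{lemma}

\noindent
{\it Proof.}
For $a\geq\sin\alpha$ the right side is nonpositive, and for $a=-1$ the left side is $1$.
So let $-1<a<\sin\alpha$. For $0\leq\beta\leq\frac\pi2$ put
$$
h(\beta)=(\sin\alpha-a)e^{\alpha-\beta},\qquad A(\beta)=\sin\beta-h(\beta).
$$
The function $A$ increases, $A(0)<0$ and $A(\alpha)=a$. Let $\gamma$ be the zero of $A$, or
$\frac\pi2$ if there is none. Between $\alpha$ and $\gamma$ we have $|A|\leq|a|<1$, and there
the function
$$
y(\beta)=\frac{h(\beta)-\cos\beta}{\sqrt{1-A(\beta)^2}}\qquad\text{has derivative}\qquad
y'=\frac{2Ah\sin\beta}{(1-A^2)^{3/2}}.
$$
Hence $y(\alpha)\geq y(\gamma)$. The lemma asserts that $w(y(\alpha))\geq H/2$, where
$H=h(\frac\pi2)$, so it suffices to check that $w(y(\gamma))=H/2$. If $A(\gamma)=0$, then
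$y(\gamma)=\sin\gamma-\cos\gamma$ and $w(y(\gamma))=\frac12e^{\gamma-\pi/2}h(\gamma)=H/2$.
Otherwise $\gamma=\frac\pi2$ and $1<H<2$. Then $y(\gamma)=\sqrt{H/(2-H)}>1$, and again
$w(y(\gamma))=H/2$. \qed

\medskip
The second lemma takes the other end of the interval into account. Let $\lambda(r)=1$ for
$0\leq r\leq\frac12$ and $\lambda(r)=4r(1-r)$ for $\frac12\leq r\leq1$. Then
\begin{equation}
\label{lambda}
\lambda(r)\geq(1-r^2)\max\{1,2r\}.
\end{equation}

\begin{lemma}
Let $0\leq k\leq n$, $\xi=1-|s_k|$ and $r=r_k$. Then
\begin{align}
P_k&\geq\lambda(r)\,w(\xi/r)&&\text{if }\xi<r,\label{near}\\
P_k&\geq\lambda(r)/2&&\text{if }\xi\geq r,\label{far}\\
P_k&\geq v_k\max\{\kappa,\xi\}&&\text{if }\xi\geq0.\label{key}
\end{align}
\end{lemma}

\noindent
{\it Proof.}
If $r=0$, then $s_n=s_k$ and everything is clear. Let $r>0$. On the event $s_k<0$ we can argue
with $-d_1,\dots,-d_n$, so we assume $s_k\geq0$.

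{\it Case 1}, $\xi<r$. For $j\geq k$ put $\xi_j=1-s_j$ and $W_j=w(\xi_j/r_j)$. Let $\tau$ be
the first $j>k$ with $\xi_j\geq r_j$, or $n$ if there is none. For $k\leq j<\tau$ we have
$E(W_{j+1}\mid\F_j)\geq W_j$. Indeed, either $W_j=0$, or $|\xi_j|<r_j$ and Lemma 1 applies with
$u=\xi_j/r_j$ and $a=d_{j+1}/r_j$. By optional stopping, (\ref{near}) will follow from
\begin{equation}
\label{stop}
P_\tau\geq\lambda(r)W_\tau .
\end{equation}
If $\xi_\tau<r_\tau$, then $\tau=n$ and $W_\tau=0$. If $\xi_\tau=r_\tau=0$, then $P_\tau=1$.
In the remaining case $\xi_\tau\geq r_\tau$ and $\xi_\tau>0$. Put
$c=(\xi_\tau^2+r_\tau^2)/\xi_\tau$, so that $W_\tau=\xi_\tau/c$.

Let $R=r_{\tau-1}$; then $\xi_{\tau-1}<R\leq r$. We claim that $c\leq2R$. If $\xi_\tau\leq R$,
this follows from $c\leq2\xi_\tau$. If $\xi_\tau>R$, it follows from
$$
(\xi_\tau-R)^2+r_\tau^2\leq d_\tau^2+r_\tau^2=R^2 .
$$
Now if $c\leq1$, then (\ref{cheb}) gives $P_\tau\geq\xi_\tau/c=W_\tau$. If $c>1$, then
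$1<c\leq2r$ and
$$
P_\tau\geq N_\tau=c(2-c)W_\tau\geq2r(2-2r)W_\tau=\lambda(r)W_\tau .
$$
This proves (\ref{stop}) and (\ref{near}). Inequality (\ref{key}) follows from (\ref{near}),
(\ref{tangents}) and (\ref{lambda}).

{\it Case 2}, $\xi\geq r$, that is, $0\leq s_k\leq1-r$. For $r\geq\frac12$ we have
$P_k\geq N_k\geq2r(1-r)$. For $r\leq\frac12$ take $c=\min\{1,\xi+r\}$ in (\ref{cheb}). Then
$c\geq2r$ and $0\leq c-\xi\leq r$, so $P_k\geq\frac12$. This proves (\ref{far}), and by
(\ref{lambda}) also $P_k\geq\kappa v_k$. Finally, $s_k\leq1-r\leq v_k$, so
$P_k\geq v_k-s_k^2\geq v_k\xi$. \qed

\bigskip
\noindent
{\it Proof of Theorem 1, the lower bounds.}
Fix $0<\eta<1$ and put
$$
\mu_k=\frac{(1-\eta)^2}{n-k+13\eta^{-2}},\qquad
F_k(b)=\frac{1-\eta}2\,e^{-b}\left(v_k+(1+b)^2\mu_k\right).
$$
We prove by downward induction on $k$ that
\begin{equation}
\label{claim}
P_k\geq F_k(b)\quad\text{for all }b\geq0\text{ on the event }|s_k|\leq\eta.
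\end{equation}
By continuity it is enough to consider one fixed $b$ at a time. Since $1+(1+b)^2\leq2e^b$,
\begin{equation}
\label{Fmax}
F_k(b)\leq(1-\eta)\max\{v_k,\mu_k\}.
\end{equation}

{\it Case 1}, $v_k\geq\mu_k$. Here (\ref{claim}) follows from (\ref{key}) and (\ref{Fmax}).
This covers $k=n$, because $v_n=1$.

{\it Case 2}, $v_k<\mu_k$. As before we may assume $0\leq s_k\leq\eta$. Let $\tau$ be the first
$j>k$ with $s_j<0$, or $n$ if there is none. Since $E(s_\tau\mid\F_k)=s_k$ and
$E(P_\tau\mid\F_k)=P_k$, it suffices to prove that
\begin{equation}
\label{line}
P_\tau\geq F_k(b)\,\frac{1-s_\tau}{1-s_k}.
\end{equation}
We have $s_\tau\geq-|d_\tau|\geq-1$. So by (\ref{Fmax}) the right side of (\ref{line}) is at
most $2\mu_k\leq\frac2{13}\eta^2<\kappa\eta^2$.

If $s_\tau>1$, the right side is negative. If $0\leq s_\tau\leq1$, then $\tau=n$ and
$P_\tau=1$. If $-1\leq s_\tau<-\eta$, then $v_\tau\geq d_\tau^2>\eta^2$, and (\ref{key}) gives
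$P_\tau\geq\kappa\eta^2$. Thus (\ref{line}) holds in these three situations.

It remains to consider $-\eta\leq s_\tau<0$. Put
$$
D=\frac{s_k-s_\tau}{1-\eta},\qquad B=\max\{b,D\}.
$$
The right side of (\ref{line}) is at most $(1+D)F_k(b)$. Applying the Cauchy inequality twice,
we get
$$
v_\tau-v_k+(1+B-D)^2\mu_\tau\geq
(1-\eta)^2\left(\frac{D^2}{\tau-k}+\frac{(1+B-D)^2}{n-\tau+13\eta^{-2}}\right)
\geq(1+B)^2\mu_k .
$$
So the induction hypothesis gives
$$
P_\tau\geq F_\tau(B-D)\geq\frac{1-\eta}2\,e^{D-B}\left(v_k+(1+B)^2\mu_k\right).
$$
If $D\leq b$, the last expression equals $e^DF_k(b)\geq(1+D)F_k(b)$. Let $D>b$. Since
$v_k<\mu_k$, the function $g(t)=v_k/t+\mu_kt$ increases for $t\geq1$. The last expression now
equals
$$
\frac{1-\eta}2(1+D)\,g(1+D)\geq\frac{1-\eta}2(1+D)\,g(1+b)\geq(1+D)F_k(b),
$$
where we used $\frac1{1+b}\geq e^{-b}$. This proves (\ref{line}) and completes the induction.

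For $k=0$, $\sigma=1$ and $b=1$, inequality (\ref{claim}) gives the first bound in
(\ref{explicit}). For general $z$ we divide a sequence satisfying (\ref{class}) by
$\sqrt{1+z/n}$, which gives $v_0=\frac z{n+z}$. Letting $n\to\infty$ and then $\eta\to0$ in
(\ref{claim}), we obtain
$$
\liminf_{n\to\infty}np_n(z)\geq\tfrac12e^{-b}\left(z+(1+b)^2\right).
$$
For $z\leq1$ and $b=\sqrt{1-z}$ the right side equals $(1+b)e^{-b}$. For $z\geq1$ the lower
bound in (\ref{limit}) follows from $P_0\geq N_0=\frac z{n+z}$.

\medskip
\noindent
{\it Proof of Theorem 1, the upper bounds.}
Define
$$
\rho_1=\frac12,\qquad\rho_{j+1}=\frac{\rho_j(1-\rho_j)}{1+\rho_j}.
$$
Then
\begin{equation}
\label{rho}
(\rho_{j+1}+\rho_j)^2+(1-\rho_j)^2=(1-\rho_{j+1})^2,\qquad
\frac1{\rho_{j+1}}-\frac1{\rho_j}=\frac2{1-\rho_j}.
\end{equation}
The second identity shows that $\rho_j\leq\frac1{2j}$ and $2j\rho_j\to1$. Take integers
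$m\geq1$ and $L\geq0$, put $a=\rho_m$, and suppose that
$$
\sigma^2:=a^2+4La^2+(1-a)^2=1-2a\bigl(1-(2L+1)a\bigr)<1 .
$$
We construct $L+m+1$ martingale differences whose squares add up to $\sigma^2$.

Suppose that the current sum is $s\neq0$ and that the squares of the remaining differences
must add up to $r^2$. For $0<\ell\leq r$, a {\it move of length $\ell$} is the following
centered step. With probability $\frac r{r+\ell}$ we add $-\ell\operatorname{sign}s$. With
probability $\frac\ell{r+\ell}$ we add $r\operatorname{sign}s$ and make all later differences
zero. We call the second outcome an {\it escape}.

Start with $d_1=\pm a$, with equal probabilities, and then make $L$ moves of length $2a$. Before
each of them $|s|=a$ and $1-a\leq r<1$, unless an escape has already occurred. So an escape
gives $|s|\geq1$, and the probability of no escape is at most $(1+2a)^{-L}$. If there is no
escape, we arrive at the state $|s|=\rho_m$, $r=1-\rho_m$.

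Next, for $j=m-1,\dots,1$, make a move of length $\rho_{j+1}+\rho_j$. By (\ref{rho}) it leads
from the state $|s|=\rho_{j+1}$, $r=1-\rho_{j+1}$ either to an escape with $|s|=1$ or to the
state $|s|=\rho_j$, $r=1-\rho_j$. From $|s|=r=\frac12$ make a last step $\pm\frac12$ with equal
probabilities.

Let $S$ be the final sum. Given that the state $|s|=a$, $r=1-a$ is reached, $S$ takes only the
values $0,\pm1$ and has second moment $a^2+(1-a)^2$. So it vanishes with conditional
probability $2a(1-a)$. Hence $\Pr(|S|<1)\leq2a(1+2a)^{-L}$. Dividing by $\sigma$ and appending
zero differences, we see that
\begin{equation}
\label{upper}
p_n(z)\leq2a(1+2a)^{-L}\qquad\text{if }\ L+m+1\leq n\ \text{ and }\
\sigma^2\left(1+\frac zn\right)<1 .
\end{equation}

For $z=0$ take $L=m-1$, which is allowed because $2a\leq\frac1m$. The function $t(1+t)^{1-m}$
increases on $[0,\frac1m]$, and $p_n(0)$ does not increase with $n$. So we get the second part
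of (\ref{explicit}). With $\eta=n^{-1/3}$, the two parts give
$p_n(0)=\frac2{en}+O(n^{-4/3})$.

For $z>0$ take $0\leq b<1$ and $q>\max\{1+b,\frac z{1-b}\}$, and put $m=\lfloor n/q\rfloor$,
$L=\lfloor bm\rfloor$. As $n\to\infty$,
$$
2an\to q,\qquad2aL\to b,\qquad\frac{L+m+1}n\to\frac{1+b}q<1,\qquad
n(1-\sigma^2)\to q(1-b)>z .
$$
So (\ref{upper}) applies for large $n$ and gives $\limsup np_n(z)\leq qe^{-b}$. Therefore
$$
\limsup_{n\to\infty}np_n(z)\leq e^{-b}\max\left\{1+b,\frac z{1-b}\right\}.
$$
The choice $b=\sqrt{1-z}$ for $0<z\leq1$ and $b=0$ for $z\geq1$ completes the proof of
(\ref{limit}). \qed

\begin{theor}
Let $d_1,\dots,d_n$ satisfy {\rm(\ref{class})}.

{\rm(a)} Suppose that $d_k=\varepsilon_kx_k$ for every $k$, where $x_k\geq0$ is
$\F_{k-1}$-measurable and $\varepsilon_k$ is a fair sign independent of $\F_{k-1}$. Then
$$
\Pr(|s_n|\leq1)\geq\kappa>0.16 .
$$
No constant greater than $\frac14$ can replace $\kappa$ here for all $n$.

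{\rm(b)} Suppose instead that $|d_1|\geq|d_2|\geq\dots\geq|d_n|$ almost surely. Then
$$
\Pr(|s_n|\leq1)>0.09 .
$$
\end{theor}

\noindent
{\it Proof.}
Here $\sigma=1$, so $EN_T=0$ and $EP_T=\Pr(|s_n|\leq1)$ for every stopping time $T\leq n$.

(a) We use the stopping time of \cite{BNR,Sh}. Let $T$ be the first $k<n$ with
$|s_k|>1-x_{k+1}$, or $n$ if there is none. Then $|s_T|\leq1$, and it suffices to prove that
\begin{equation}
\label{sym}
P_T\geq\kappa(1+2N_T).
\end{equation}
If $T=n$, then $P_T=1>3\kappa$, while $N_T\leq1$. Let $T<n$, and put
$$
s=|s_T|,\qquad x=x_{T+1},\qquad r=r_{T+1},\qquad v=1-r^2 .
$$
These quantities are $\F_T$-measurable. Given $\F_T$, the variable $1-|s_{T+1}|$ takes the two
values
$$
\xi=1-|s-x|\geq0\qquad\text{and}\qquad\xi'=1-s-x<0
$$
with probability $\frac12$ each. Put $\zeta=\xi+\xi'$. Then $\max\{s,x\}=1-\frac\zeta2$,
$\min\{s,x\}>\frac\zeta2$ and $0\leq\zeta\leq\xi\leq1$. Hence
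$$
1+2N_T=1+2(v-s^2-x^2)\leq Q:=2v-(1-\zeta)^2 .
$$
We may assume $Q>0$, and we shall show that $P_T\geq\kappa Q$.

{\it Case 1}, $\xi\geq r$. When the value $\xi$ is taken, (\ref{far}) and (\ref{lambda}) give
$2P_{T+1}\geq v$, and (\ref{cheb}) gives $P_{T+1}\geq v-(1-\zeta)^2$. Adding these, we get
$3P_{T+1}\geq Q$. So $P_T\geq Q/6\geq\kappa Q$.

{\it Case 2}, $\xi<r$. Put $u=\zeta/r\in[0,1]$. By (\ref{near}) and (\ref{tangents})
$$
P_T\geq\frac{\lambda(r)}2\bigl(w(\xi/r)+w(\xi'/r)\bigr)\geq\kappa\lambda(r)\left(1+\frac u2\right).
$$
It remains to check that $Q=2(1-r^2)-(1-ru)^2$ is at most $\lambda(r)(1+\frac u2)$. For
$r\leq\frac12$ this follows from $Q\leq1+2ru-2r^2\leq1+\frac{u^2}2$. For $r\geq\frac12$ we use
$(1-ru)^2\geq(1-r)^2+2r(1-r)(1-u)$ and obtain
$$
Q\leq(1-r)(1+r+2ru)\leq(1-r)(4r+2ru)=\lambda(r)\left(1+\frac u2\right).
$$
This proves (\ref{sym}).

For the assertion about $\frac14$ we use the gambler's doubling strategy. Fix $m$, and take
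$n=m+3$ and $x_1=1-\delta$. For $1\leq j\leq m$ let $x_{j+1}=2^j\delta$ if none of
$\varepsilon_2,\dots,\varepsilon_j$ equals $\varepsilon_1$, and $x_{j+1}=0$ otherwise. Then
$|s_{m+1}|=1+\delta$ with probability $1-2^{-m}$. For small $\delta>0$ we always have
$x_1^2+\dots+x_{m+1}^2<1$, so we can choose $x_{m+2}=x_{m+3}$ to satisfy (\ref{class}). The
last two steps can bring the sum from $\pm(1+\delta)$ into $[-1,1]$ only if both have the sign
$-\varepsilon_1$. Hence $\Pr(|s_n|\leq1)\leq\frac14+2^{-m}$.

(b) Let $T$ be the first $k\geq1$ with $|s_k|>1-|d_k|$, or $n$ if there is none, and put
$\xi=1-|s_T|$. Since $|d_1|\leq1$ and the $|d_k|$ do not increase, $\xi\geq0$. Also
$v_T\geq\xi^2$, because either $|d_T|>\xi$ or $v_T=1$. So (\ref{key}) gives
$$
P_T-\kappa N_T\geq v_T\max\{0,\xi-\kappa\}+\kappa(1-\xi)^2\geq\xi^3-2\kappa\xi+\kappa .
$$
The minimum of the right side over $\xi\geq0$ is
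$\kappa\bigl(1-\frac43\sqrt{2\kappa/3}\bigr)>0.09$. Taking expectations completes the
proof. \qed

\bigskip
\begin{remark}
Theorem 2(a) shows that the bound $\frac12$ of {\rm\cite{KK}} fails once the coefficients may
depend on the earlier signs. The best constant in that setting lies between $\kappa$ and
$\frac14$. We have not determined it, nor the best constant in Theorem 2(b).
\end{remark}

\begin{thebibliography}{9}

\bibitem{BNR} A.~Ben-Tal, A.~Nemirovski, C.~Roos, Robust solutions of uncertain quadratic and
conic-quadratic problems, {\it SIAM J. Optim.} 13 (2002), 535--560.

\bibitem{BH} R.B.~Boppana, R.~Holzman, Tomaszewski's problem on randomly signed sums: breaking
the 3/8 barrier, {\it Electron. J. Combin.} 24(3) (2017), P3.40.

\bibitem{Cox} D.C.~Cox, The best constant in Burkholder's weak-$L^1$ inequality for the
martingale square function, {\it Proc. Amer. Math. Soc.} 85 (1982), 427--433.

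\bibitem{HK} R.~Holzman, D.J.~Kleitman, On the product of sign vectors and unit vectors,
{\it Combinatorica} 12 (1992), 303--316.

\bibitem{KK} N.~Keller, O.~Klein, Proof of Tomaszewski's conjecture on randomly signed sums,
{\it Adv. Math.} 407 (2022), 108558; arXiv:2006.16834.

\bibitem{Sh} I.~Shnurnikov, On a sum of centered random variables with nonreducing variances,
arXiv preprint, February 2012.

\bibitem{SVZZ} D.~Stolyarov, V.~Vasyunin, P.~Zatitskiy, I.~Zlotnikov, Sharp moment estimates
for martingales with uniformly bounded square functions, arXiv:2102.11568.

\end{thebibliography}

\end{document}
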